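# $L^p$-contractivity without a maximum principle: the bidomain system with Hölder continuous conductivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the bidomain semigroup on a bounded $C^{1,\alpha}$-domain in $\mathbb R^3$ with $C^{0,\alpha}$ conductivity tensors, $0<\alpha<1$. We prove that it is contractive on $L^p$ if $|1-2/p|\le\alpha$ and $\delta^2(p-2)^2/(p-1)$ is sufficiently small, where $\delta$ measures the distance to the monodomain case. The first condition is exact for generic $C^{0,\alpha}$ tensors. The second has the correct order along smooth linear perturbations of the monodomain case. For $C^1$ tensors, positivity is preserved only in the monodomain case. For a box with fibres parallel to an edge, we give an explicit condition for $L^4$-contractivity, which Clerc's measured conductivities satisfy. Under the strict forms of our conditions for $p=4$, we derive an $L^\infty(L^4)$-estimate for the nonlinear system with $L^4$ initial values and $L^2$ stimuli.

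## 1. Introduction.

### a) Aim of the paper and main results.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. The potentials $\Phi_i$, $\Phi_e$, $\Phi_{tr}=\Phi_i-\Phi_e$ in cardiac tissue and the gating variable $W$ obey in $\Omega_T=\Omega\times(0,T)$ the bidomain system

$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)-\operatorname{div}(M_i\nabla\Phi_i)=I_i,\tag{1.1}$$

$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)+\operatorname{div}(M_e\nabla\Phi_e)=-I_e,\tag{1.2}$$

$$\partial_tW+G(\Phi_{tr},W)=0,\tag{1.3}$$

$$\mathfrak n^TM_i\nabla\Phi_i=\mathfrak n^TM_e\nabla\Phi_e=0\ \text{ on }\partial\Omega,\qquad \Phi_{tr}(0)=\Phi_0,\quad W(0)=W_0.\tag{1.4}$$

The tensors $M_i(x)$, $M_e(x)$ are measurable and symmetric, with eigenvalues in $[\mu_1,\mu_2]\subset(0,\infty)$. We speak of the *monodomain case* if $M_e=\lambda M_i$ with a constant $\lambda$.

Put $M=M_i+M_e$. For $F\in L^2(\Omega,\mathbb R^3)$, define $PF=\nabla h$ by

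$$\langle M\nabla h,\nabla\psi\rangle=\langle F,\nabla\psi\rangle\qquad\forall\,\psi\in W^{1,2}(\Omega).\tag{1.5}$$

Elimination of $\Phi_e$ leads to a parabolic equation for $\Phi_{tr}$, governed by the *bidomain form*$^{01)}$

$$\mathcal A(u,\psi)=\langle M_i\nabla u,\nabla\psi\rangle-\langle PM_i\nabla u,M_i\nabla\psi\rangle .\tag{1.6}$$

The associated self-adjoint operator on $L^2(\Omega)$ is denoted by $A$.

In [Kunisch/Wagner 15], the monodomain and the bidomain system are treated side by side, since estimates obtained from the test function $\Phi_{tr}$ are the same for both. That paper also withdraws an earlier claim that weak solutions have $L^\infty(L^4)$- or $L^4(L^6)$-regularity under its general hypotheses. In the monodomain case with $\Phi_0\in L^4(\Omega)$, the natural way to such bounds is the test function $\Phi_{tr}^3$, for which the diffusion term has a pointwise sign. The bidomain form is nonlocal, and no sign is visible. We therefore ask for which tensors and exponents

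$$\mathcal A(u,|u|^{p-2}u)\ge0\qquad\forall\,u\in V:=W^{1,2}(\Omega)\cap L^\infty(\Omega).\tag{1.7}$$

For $p\ge2$, this holds iff all operators $e^{-tA}$ are contractions on $L^p(\Omega)$ (Lemma 2.1.). By duality and interpolation, the exponents of contractivity form an interval which is invariant under conjugation. Let $p^*\in[2,\infty]$ be its supremum.

We use the following hypotheses.

- $(H_\alpha)$, $0<\alpha<1$: $\partial\Omega\in C^{1,\alpha}$ and $M_i,M_e\in C^{0,\alpha}(\bar\Omega)$.
- $(H_1)$: $\partial\Omega\in C^{2,\eta}$ and $M_i,M_e\in C^{1,\eta}(\bar\Omega)$ for some $\eta\in(0,1)$.

Under $(H_\alpha)$, the number

$$\delta=\min_{\theta\in\mathbb R}\|M_i-\theta M\|_{C^{0,\alpha}(\bar\Omega)}\tag{1.8}$$

vanishes exactly in the monodomain case. We abbreviate $u^{\langle q\rangle}=|u|^{q-1}u$.

**Theorem 1.1. (Contractivity of the bidomain semigroup)** *Assume $(H_\alpha)$ with $0<\alpha\le1$. There is a constant $C_0$ with the following properties. It depends only on $\Omega$, the Hölder exponents, and bounds for the ellipticity and the Hölder norm of $M$.*

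*1) If $p\ge2$ and $1-2/p\le\alpha$, then for all $u\in V$ and $v=u^{\langle p/2\rangle}$*

$$\Bigl|\mathcal A(u,u^{\langle p-1\rangle})-\frac{4(p-1)}{p^2}\,\mathcal A(v,v)\Bigr|\le C_0\,\delta^2\Bigl(1-\frac2p\Bigr)^2\|\nabla v\|_2^2.\tag{1.9}$$

*2) The semigroup $e^{-tA}$ is contractive on $L^p(\Omega)$ for every $p\in(1,\infty)$ with*

$$\Bigl|1-\frac2p\Bigr|\le\alpha\qquad\text{and}\qquad C_0\,\delta^2\,\frac{(p-2)^2}{p-1}\le2\mu_1.\tag{1.10}$$

*In particular, $p^*>2$, however large $\delta$ may be.*

The next two theorems show that neither condition in (1.10) is an artefact of the proof.

**Theorem 1.2. (Sharpness of the Hölder exponent)** *Let $\Omega$ be a bounded Lipschitz domain and $0\le\alpha<1$. Consider the pairs $(M_i,M_e)$ of symmetric, uniformly positive definite tensors in $C^{0,\alpha}(\bar\Omega)$, where $C^{0,0}=C^0$. Every pair in a residual subset has the following property: if $1<p<\infty$ and $|1-2/p|>\alpha$, then there is no $\omega$ with $\|e^{-tA}\|_{L^p\to L^p}\le e^{\omega t}$ for all $t\ge0$.*

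Consequently, for $0<\alpha<1$ and $\partial\Omega\in C^{1,\alpha}$, a generic pair in a small $C^{0,\alpha}$-neighbourhood of a monodomain pair has exactly the contractivity interval

$$\Bigl[\frac2{1+\alpha},\ \frac2{1-\alpha}\Bigr].$$

The critical regularity for the test function $\Phi_{tr}^3$ is thus $C^{0,1/2}$. For generic continuous tensors, $p^*=2$.

**Theorem 1.3. (Sharpness of the anisotropy condition)** *1) Let $M_i,M_e\in C^1(\bar\Omega)$. Then $p^*=\infty$ holds exactly in the monodomain case. Likewise, $e^{-tA}$ preserves positivity exactly in this case.*

*2) Let $\partial\Omega\in C^{2,\eta}$ and $0<\theta<1$. Fix symmetric $M,E_1\in C^{1,\eta}(\bar\Omega)$, where $M$ is uniformly positive definite and $E_1$ is not a constant multiple of $M$. For $M_i=\theta M+\gamma E_1$, $M_e=(1-\theta)M-\gamma E_1$ and small $\gamma>0$, we have $c\,\gamma^{-2}\le p^*\le C\,\gamma^{-2}$.*

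*3) Let $\partial\Omega\in C^{2,\eta}$, $J=\operatorname{diag}(1,-1,-1)$, $M_i=\mathrm{Id}+\gamma J$ and $M_e=\mathrm{Id}-\gamma J$. Then for all $0<\gamma<1$*

$$c\,\frac{1-\gamma^2}{\gamma^2}\le\frac{(p^*-2)^2}{p^*-1}\le C\,\frac{1-\gamma^2}{\gamma^2}.\tag{1.11}$$

*The constants $c,C>0$ do not depend on $\gamma$.*

**Theorem 1.4. (An explicit condition for $p=4$)** *Let $\Omega$ be a box with edges parallel to the axes, and let $M_k=\operatorname{diag}(\sigma^l_k,\sigma^t_k,\sigma^t_k)$, $k=i,e$, be constant. Put $\theta_l=\sigma_i^l/(\sigma_i^l+\sigma_e^l)$ and $\theta_t=\sigma_i^t/(\sigma_i^t+\sigma_e^t)$. If*

$$2\,(\theta_l-\theta_t)^2\le\theta_l(1-\theta_l)\qquad\text{and}\qquad\tfrac32\,(\theta_l-\theta_t)^2\le\theta_t(1-\theta_t),\tag{1.12}$$

*then there is $c>0$ such that*

$$\mathcal A(u,u^3)\ge c\,\|\nabla(|u|u)\|_2^2\qquad\forall\,u\in V.\tag{1.13}$$

*Hence $e^{-tA}$ is contractive on $L^p(\Omega)$ for $4/3\le p\le4$.*

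Condition (1.12) holds for the measured values $(\sigma_i^l,\sigma_i^t,\sigma_e^l,\sigma_e^t)=(0.17,\,0.019,\,0.62,\,0.24)$ S/m of [Clerc 76] and for the nominal ratios $1:0.1:1:0.4$ of [Roth 97]. It does not cover every published data set.

**Theorem 1.5. ($L^4$-estimate for the nonlinear system)** *Assume either $(H_\alpha)$ with $\alpha\ge1/2$ and $2C_0\delta^2<3\mu_1$, or the hypotheses of Theorem 1.4. Take the FitzHugh-Nagumo, the Rogers-McCulloch or the linearized Aliev-Panfilov model (Subsect. 5.b)). Let $\Phi_0,W_0\in L^4(\Omega)$, and let $I_i,I_e\in L^2(\Omega_T)$ satisfy $\int_\Omega(I_i+I_e)\,dx=0$ for a.a. $t$. Then the weak solution of (1.1)–(1.4) obeys*

$$\|\Phi_{tr}\|^4_{L^\infty(L^4)}+\|\Phi_{tr}\|^4_{L^4(L^{12})}+\|\Phi_{tr}\|^6_{L^6(\Omega_T)}\le C\bigl(1+\|\Phi_0\|_4^4+\|W_0\|_3^3+\|I_i\|^4_{L^2(\Omega_T)}+\|I_e\|^4_{L^2(\Omega_T)}\bigr),\tag{1.14}$$

*where $C$ is independent of $\Phi_0$, $W_0$, $I_i$ and $I_e$.*

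The closest earlier results are [Giga/Kajiwara 18] and [Hieber/Prüss 20]. They establish analyticity of $e^{-tA}$ and a bounded $H^\infty$-calculus on all $L^p$, $1<p<\infty$, for tensors which are at least Lipschitz continuous and have parallel conormals $M_i\mathfrak n$, $M_e\mathfrak n$. Their constants are unspecified and give no information about (1.7). Theorem 1.1. needs no relation between the conormals. To our knowledge, contractivity for some $p\ne2$ has not been proved before outside the monodomain case.

The validity of a maximum principle is mentioned as unknown in [Hieber/Hussein/Saal 20]. Its failure for constant tensors in the plane is known.$^{02)}$ Theorem 1.3., 1) settles the question for variable $C^1$ tensors.

For differential operators with complex coefficients, $L^p$-dissipativity is governed by pointwise algebraic conditions in which the quotient $(p-2)^2/(p-1)$ appears as well, but the regularity of the coefficients plays no role.$^{03)}$ The factor $4(p-1)/p^2$ in (1.9) is that of the Stroock-Varopoulos inequality for Markov semigroups [Varopoulos 85].

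Two ideas behind our proofs come from elsewhere. A subunitary power of a Sobolev function retains fractional smoothness [Mironescu 15]; this explains the exponent $1-2/p$. Moreover, nonlocal functionals of critical order can be bounded by maximal functions of the gradient [Nguyen 06].

Section 2 reduces (1.9) to an estimate for a double commutator, which is proved in Section 3. Section 4 contains the proofs of Theorems 1.2. and 1.3., and Section 5 treats $p=4$.

$^{01)}$ Introduced in [Bourgault/Coudière/Pierre 09].

$^{02)}$ See [Mori/Matano 16] and [Matano/Mori/Nara 23].

$^{03)}$ [Cialdea/Maz'ya 05], [Carbonaro/Dragičević 20]. Integral operators with nonnegative kernels are considered in [Cialdea/Maz'ya 17].

### b) Notations.

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2$, and $L^r(X)$ for $L^r((0,T),X)$. Further, $[\,\cdot\,]_\alpha$ is the Hölder seminorm, $B_r(y)$ is an open ball, and $t_\pm=\max(\pm t,0)$. The constants $c,C>0$ may change from line to line. In Sections 2 and 3 they depend only on the quantities listed for $C_0$, and in particular not on $p$.

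### c) Elliptic estimates and maximal functions.

**Theorem 1.6. (Conormal problems)** ([Troianiello 87], [Lieberman 13]) *1) Let $B$ be a bounded, uniformly elliptic tensor and $f\in L^2(\Omega)$. If $h\in W^{1,2}(\Omega)$ satisfies $\langle B\nabla h,\nabla\psi\rangle=\langle f,\psi\rangle$ for all $\psi\in W^{1,2}(\Omega)$, then $h\in L^\infty(\Omega)$. If, moreover, $\partial\Omega\in C^1$ and $B\in C^0(\bar\Omega)$, then $\|\nabla h\|_4\le C\|f\|_2$.*

*2) Assume $(H_\alpha)$, $x\in\bar\Omega$ and $r\le\operatorname{diam}\Omega$. If $\langle M\nabla h,\nabla\psi\rangle=0$ for all $\psi\in W^{1,2}(\Omega)$ supported in $B_{2r}(x)$, then*

$$\sup_{\Omega\cap B_r(x)}|\nabla h|+r^\alpha[\nabla h]_{\alpha,\,\Omega\cap B_r(x)}\le C\,r^{-3/2}\,\|\nabla h\|_{L^2(\Omega\cap B_{2r}(x))}.\quad\blacksquare\tag{1.15}$$

**Theorem 1.7. (Maximal functions)** ([Stein 70], [Grafakos/Montgomery-Smith 97]) *The Hardy-Littlewood maximal operator is bounded on $L^q(\mathbb R^3)$ for $q>1$. The uncentred maximal operator on $L^2(\mathbb R)$ has the norm $1+\sqrt2$.* $\blacksquare$

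## 2. The bidomain form and its kernel.

### a) A criterion for contractivity.

The operator $P$ is bounded and self-adjoint, and $PM\nabla\psi=\nabla\psi$. From (1.5) and (1.6),

$$\mathcal A(u,u)=\min_h\bigl(\langle M_i\nabla(u-h),\nabla(u-h)\rangle+\langle M_e\nabla h,\nabla h\rangle\bigr)\ge\frac{\mu_1}2\,\|\nabla u\|_2^2.\tag{2.1}$$

**Lemma 2.1.** *Let $2\le p<\infty$. 1) If (1.7) holds, then $e^{-tA}$ is contractive on $L^p(\Omega)$.*

*2) If $\|e^{-tA}\|_{L^p\to L^p}\le e^{\omega t}$ for all $t\ge 0$, then $\mathcal A(u,u^{\langle p-1\rangle})\ge-\omega\|u\|_p^p$ for all $u\in V$.*

**Proof.** 1) Let $Au=f\in L^2$ and $\nabla h=PM_i\nabla u$. Then $u-h$ and $h$ solve the conormal problems with right-hand side $f$ for $M_i$ and $M_e$, respectively. Hence $D(A)\subset V$ by Theorem 1.6., 1). For $f\in L^p$, we may therefore test $u+\tau Au=f$ with $u^{\langle p-1\rangle}$, which gives $\|u\|_p\le\|f\|_p$. The exponential formula and Fatou's lemma yield the claim.

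2) By Hölder's inequality, $\langle u-e^{-tA}u,u^{\langle p-1\rangle}\rangle\ge(1-e^{\omega t})\|u\|_p^p$. Divide by $t$ and let $t\to0$; both functions lie in the form domain. $\blacksquare$

### b) The nonlocal part.

For $\theta\in\mathbb R$, put $E=M_i-\theta M$. Inserting this into (1.6) and using $PM\nabla\psi=\nabla\psi$, we find

$$\mathcal A(u,\psi)=\langle N\nabla u,\nabla\psi\rangle-\langle\mathcal T\nabla u,\nabla\psi\rangle,\qquad N=\theta(1-\theta)M+(1-2\theta)E,\quad\mathcal T=EPE.\tag{2.2}$$

Until the end of Section 3, we assume $(H_\alpha)$ and choose $\theta$ as a minimizer in (1.8).

**Lemma 2.2.** *Between fields with disjoint compact supports in $\bar\Omega$, the operator $\mathcal T$ is represented by a matrix kernel $H(x,y)=H(y,x)^T$. It satisfies*

$$|H(x,y)|\le\frac{C\delta^2}{|x-y|^3},\qquad|H(x,y)-H(x',y)|\le\frac{C\delta^2|x-x'|^\alpha}{|x-y|^{3+\alpha}}\quad\text{if }|x-x'|\le\frac{|x-y|}8.\tag{2.3}$$

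**Proof.** Let $x_0\neq y_0$ in $\bar\Omega$ and $r=|x_0-y_0|/4$. By (1.15), $P$ maps $L^2(\Omega\cap B_{2r}(x_0))$ into $L^\infty(\Omega\cap B_r(y_0))$ with norm at most $Cr^{-3/2}$. By duality, $\|PF\|_{L^2(\Omega\cap B_{2r}(x_0))}\le Cr^{-3/2}\|F\|_1$ for $F$ supported in $B_r(y_0)$. A second application of (1.15) gives

$$\sup_{\Omega\cap B_r(x_0)}|PF|+r^\alpha[PF]_{\alpha,\,\Omega\cap B_r(x_0)}\le Cr^{-3}\|F\|_1.$$

Since $(L^1)^*=L^\infty$, the operator $P$ has a kernel off the diagonal which obeys (2.3) without the factor $\delta^2$. Multiply it by $E(x)$ from the left and by $E(y)$ from the right. The symmetry follows from self-adjointness. $\blacksquare$

**Lemma 2.3.** *If $w$ is Hölder continuous on $\bar\Omega$ and $F$ is a bounded field, then*

$$\langle\mathcal TF,w^2F\rangle-\langle\mathcal T(wF),wF\rangle=\int_\Omega\int_\Omega\bigl(w(y)-w(x)\bigr)_+^2\,F(x)^TH(x,y)F(y)\,dx\,dy.\tag{2.4}$$

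**Proof.** The left-hand side equals $\frac12Q(F,F)$, where

$$Q(F,F')=\langle\mathcal T(w^2F),F'\rangle-2\langle\mathcal T(wF),wF'\rangle+\langle\mathcal TF,w^2F'\rangle.$$

This form does not change if a constant is added to $w$. Split $F$ along a grid of cubes of side $\rho$. If $\beta_0$ is a Hölder exponent of $w$, the pairs of equal or touching cubes contribute $O(\rho^{2\beta_0})\|F\|_2^2$ in total. For all other pairs, $Q$ has the integrable kernel $(w(x)-w(y))^2H(x,y)$. Let $\rho\to0$ and use the symmetry of $H$. $\blacksquare$

## 3. Proof of the contractivity theorem.

We shall apply (2.4) with $F=\nabla u$ and $w=|u|^{p/2-1}$. The difficulty is that $\|w\nabla u\|_2$ does not control $\nabla u$ where $u$ is small. For fixed $y$, however, the field $(w(y)-w)_+^2\nabla u$ is the gradient of a bounded function. This allows us to move $\alpha$ derivatives onto the kernel.

### a) An interpolation inequality.

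**Lemma 3.1.** *Let $y\in\Omega$ and $0<r\le2\operatorname{diam}\Omega$. Assume that $h\colon\bar\Omega\to\mathbb R^3$ vanishes outside $B_r(y)$ and satisfies $|h|\le1$ and $[h]_\alpha\le r^{-\alpha}$. For $f\in W^{1,1}(\Omega)$, put*

$$\ell(f)=\int_\Omega h^T\nabla f-\int_{\partial\Omega}(h^T\mathfrak n)f,\qquad X=\frac1r\int_{\Omega\cap B_{4r}(y)}|f|,\qquad Y=\int_{\Omega\cap B_{4r}(y)}|\nabla f|.$$

*Then*

$$\int_{\partial\Omega\cap B_{3r}(y)}|f|\le C(X+Y),\tag{3.1}$$

$$|\ell(f)|\le C\,(X+X^\alpha Y^{1-\alpha}).\tag{3.2}$$

**Proof.** (3.1) is the trace inequality for the product of $f$ with a cutoff function. Extend $h$ to $\mathbb R^3$ with comparable bounds and with support in $B_{2r}(y)$. Let $\tilde h$ be its mollification at scale $\rho r$, $0<\rho\le1$. Then $|h-\tilde h|\le C\rho^\alpha$ and $|\nabla\tilde h|\le C\rho^{\alpha-1}/r$. Integrating the part with $\tilde h$ by parts, we obtain

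$$|\ell(f)|\le C\rho^{\alpha-1}X+C\rho^\alpha(X+Y).$$

If $X>0$, choose $\rho=X/(X+Y)$. The case $X=0$ is trivial. $\blacksquare$

### b) The pointwise estimate.

Let $p>2$, $s=2/p$, $\beta=p/2-1$ and $1-s\le\alpha$. For $u\in C^1(\bar\Omega)$, put $w=|u|^\beta$ and $v=wu$. Apply Stein's extension operator [Stein 70] to $v$ minus its mean value, and add the mean value again. This extends $v$ to a Lipschitz function on $\mathbb R^3$ with $\|\nabla v\|_{L^2(\mathbb R^3)}\le C\|\nabla v\|_2$. By Theorem 1.7. with $q=4/3$, the function

$$\mathcal N(y)=\sup_{r>0}\Bigl(\frac1{|B_r|}\int_{B_r(y)}|\nabla v|^{3/2}\Bigr)^{2/3}\qquad\text{satisfies}\qquad\|\mathcal N\|_2\le C\|\nabla v\|_2.\tag{3.3}$$

**Proposition 3.2.** *For almost all $y\in\Omega$,*

$$\Bigl|\int_\Omega\bigl(w(y)-w(x)\bigr)_+^2\,\nabla u(x)^TH(x,y)\,dx\Bigr|\le C\delta^2(1-s)^2\,w(y)\,\mathcal N(y).\tag{3.4}$$

**Proof.** We may assume $u(y)\ne0$ and $\mathcal N(y)>0$. Put $z=v/v(y)$ and $\nu=\mathcal N(y)/|v(y)|$.

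• **Step 1.** *A primitive of the integrand.* Define

$$g(t)=\frac s{(1-s)^2}\int_1^t\bigl(1-|\tau|^{1-s}\bigr)_+^2\,|\tau|^{s-1}\,d\tau,\qquad f=g\circ z=\frac1{(1-s)^2}\int_1^{u/u(y)}\bigl(1-|\sigma|^\beta\bigr)_+^2\,d\sigma.$$

Then $f\in C^1(\bar\Omega)$ and $(w(y)-w)_+^2\nabla u=(1-s)^2w(y)v(y)\nabla f$. Thus we have to show

$$\Bigl|\int_\Omega\nabla f(x)^TH(x,y)\,dx\Bigr|\le C\delta^2\nu.\tag{3.5}$$

The function $g$ vanishes on $[1,\infty)$ and is constant on $(-\infty,-1]$. For $0<|t|\le1$, we claim that

$$|g'(t)|\le C(1-|t|)^2|t|^{-\alpha},\qquad|g(t)-g(0)|\le C|t|^{1-\alpha}.\tag{3.6}$$

If $1-s\le\alpha/2$, the first bound follows from $1-|t|^{1-s}\le(1-s)\ln(1/|t|)$. If $\alpha/2<1-s\le\alpha$, it follows from $1-|t|^{1-s}\le1-|t|$. For $\alpha<1$, integration gives the second bound. For $\alpha=1$, use instead

$$\int_0^1(1-\sigma^\beta)^2d\sigma=\frac{2\beta^2}{(1+\beta)(1+2\beta)}\le2(1-s)^2.$$

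• **Step 2.** *Decomposition into levels.* Choose a piecewise linear partition of unity $\{\chi_j\}_{j\ge0}$ on $\mathbb R\setminus\{0\}$ with $|\chi_j'|\le C2^j$. Here $\chi_0=0$ for $|t|\le1/4$ and $\chi_0=1$ for $|t|\ge1/2$, while $\chi_j$ is supported in $2^{-j-2}\le|t|\le2^{-j}$ for $j\ge1$. Put

$$g_0=g(0)+(g-g(0))\chi_0,\qquad g_j=(g-g(0))\chi_j\quad(j\ge1).$$

By (3.6),

$$|g(t)|+|g_0(t)|\le C\min(1,|1-t|^{3/2}),\quad|g_0'|\le C,\quad|g_j|\le C2^{-j(1-\alpha)},\quad|g_j'|\le C2^{j\alpha}.\tag{3.7}$$

The series $f=\sum_jg_j\circ z$ converges in $W^{1,1}(\Omega)$. Indeed, its $n$th remainder tends to zero uniformly and vanishes where $|z|>2^{-n}$. The gradient of this remainder is bounded by a multiple of $|\nabla u|$ independent of $n$, and $\nabla u=0$ a.e. on $\{u=0\}$.

• **Step 3.** *The estimate at a single scale.* Let $r$ and $h$ be as in Lemma 3.1., and put

$$\tau=r\nu,\qquad m=\int_{B_{4r}(y)}\min(1,|1-z|^{3/2}),\qquad Y_0=\int_{B_{4r}(y)}|\nabla z|.$$

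Apply Minkowski's inequality to $z(x)-1=\int_0^1\nabla z(y+t(x-y))^T(x-y)\,dt$. This gives $\int_{B_{4r}(y)}|1-z|^{3/2}\le Cr^3\tau^{3/2}$. Hence

$$m/r\le Cr^3\nu\,\min(\tau^{-1},\tau^{1/2}),\qquad Y_0\le Cr^3\nu.\tag{3.8}$$

For $j\ge1$, let $D_j$ be the subset of $\Omega\cap B_{4r}(y)$ where $2^{-j-2}\le|z|\le2^{-j}$. We insert (3.7) into (3.2). The powers $2^{-j(1-\alpha)\alpha}$ and $2^{j\alpha(1-\alpha)}$ cancel, so that

$$|\ell(g_j\circ z)|\le C\,\frac{|D_j|}r+C\Bigl(\frac{|D_j|}r\Bigr)^\alpha\Bigl(\int_{D_j}|\nabla z|\Bigr)^{1-\alpha}.$$

The sets $D_j$ have bounded overlap, and $\sum_j|D_j|\le Cm$. We sum by Hölder's inequality and add the term $j=0$, to which (3.2) and (3.7) apply directly. The result is

$$|\ell(f)|\le C\,m/r+C\,(m/r)^\alpha\,Y_0^{1-\alpha}.\tag{3.9}$$

It remains to bound the boundary integral contained in $\ell(f)$. By (3.1), applied to $|1-z|^{3/2}$, and by Hölder's inequality,

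$$\int_{\partial\Omega\cap B_r(y)}|1-z|^{3/2}\le Cr^2\tau^{3/2}+C\int_{B_{4r}(y)}|1-z|^{1/2}|\nabla z|\le Cr^2\tau^{3/2}.$$

With (3.7), we get $\int_{\partial\Omega\cap B_r(y)}|f|\le Cr^2\min(1,\tau^{3/2})$. Together with (3.8) and (3.9), this yields

$$r^{-3}\,\Bigl|\int_\Omega h^T\nabla f\Bigr|\le C\,\nu\,\min(\tau^{-1},\tau^{1/2})^\alpha.\tag{3.10}$$

• **Step 4.** *Summation over the scales.* Split $H(\cdot,y)$ by a smooth partition of unity into pieces supported in $r/4\le|x-y|\le r$, where $r=2^{1-k}\operatorname{diam}\Omega$, $k\ge0$. By (2.3), every column of a piece is $C\delta^2r^{-3}$ times a field $h$ as in Lemma 3.1. The integral in (3.5) converges absolutely since $w$ is Hölder continuous. Finally, the sum of $\min(\tau^{-1},\tau^{1/2})^\alpha$ over any dyadic sequence of values $\tau$ is bounded in terms of $\alpha$. Thus (3.10) implies (3.5). $\blacksquare$

### c) Proof of Theorem 1.1.

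The case $p=2$ is trivial. Let $p>2$ and $u\in C^1(\bar\Omega)$. We have $\nabla u^{\langle p-1\rangle}=(p-1)w^2\nabla u$ and $s\nabla v=w\nabla u$. Therefore the local parts from (2.2) cancel on the left-hand side of (1.9). What remains is $p-1$ times the modulus of (2.4) with $F=\nabla u$. By (3.4) and (3.3), this is at most

$$C\delta^2(p-1)\,s\,(1-s)^2\int_\Omega|\nabla v|\,\mathcal N\le C\delta^2(1-s)^2\,\|\nabla v\|_2^2,$$

since $(p-1)s\le2$.

Every $u\in V$ is the limit, in $W^{1,2}$ and a.e., of a uniformly bounded sequence from $C^1(\bar\Omega)$. The powers occurring in (1.9) then converge in $W^{1,2}$ as well. This proves Part 1).

For $p\ge2$, Part 2) follows from (1.9), (2.1) and Lemma 2.1. For $p<2$, use duality; both conditions in (1.10) are invariant under conjugation. $\blacksquare$

## 4. Sharpness of the conditions.

### a) Freezing of the coefficients.

**Lemma 4.1.** *Let $M$ be continuous at $x_0\in\Omega$, and put $M_0=M(x_0)$. For compactly supported $F\in L^2(\mathbb R^3,\mathbb R^3)$, let $F_\rho=\rho^{-3/2}F((\,\cdot-x_0)/\rho)$. Then $\langle PF_\rho,F'_\rho\rangle\to\langle P_0F,F'\rangle$ as $\rho\to0$, where $P_0$ is the Fourier multiplier $\xi\xi^T/(\xi^TM_0\xi)$.*

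**Proof.** The fields $\rho^{3/2}(PF_\rho)(x_0+\rho\,\cdot)$, extended by zero, are bounded in $L^2(\mathbb R^3)$. Every weak limit $Z$ is curl-free and satisfies $\operatorname{div}(M_0Z)=\operatorname{div}F$. Hence $Z=P_0F$. $\blacksquare$

Off the diagonal, $P_0$ has the kernel $-\nabla^2\Gamma(x-y)$, where $\Gamma$ is the fundamental solution of $-\operatorname{div}(M_0\nabla\,\cdot\,)$.

**Lemma 4.2.** *Let $M$ and the symmetric tensor $E_1$ be of class $C^1$, and assume that $E_1$ is not a constant multiple of $M$. Then there are nonnegative $f,g\in C_c^\infty(\Omega)$ with disjoint supports and $\langle PE_1\nabla f,E_1\nabla(g^2)\rangle<0$.*

**Proof.** Consider $\langle PE_1\nabla f,E_1\nabla\psi\rangle$ for disjointly supported $f$ and $\psi$.

Suppose first that $E_1(x_0)\notin\mathbb RM(x_0)$ at some point $x_0$. After rescaling at $x_0$, Lemma 4.1. gives a limit form with the symbol $Q(\xi)/(\xi^TM_0\xi)$, where $Q=(\xi^TE_1(x_0)\xi)^2$.

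Otherwise $E_1=\vartheta M$ with a function $\vartheta\in C^1$, and $\nabla\vartheta(x_0)\ne0$ at some point. Write $\vartheta\nabla f=\nabla(\vartheta f)-f\nabla\vartheta$, and likewise for $\psi$. Since $PM\nabla=\nabla$ and the supports are disjoint, the form equals $\langle P(fM\nabla\vartheta),\psi M\nabla\vartheta\rangle$. Rescaling leads to a symbol of the same type, now with $Q=(\xi^TM_0\nabla\vartheta(x_0))^2$.

In both cases, the irreducible polynomial $\xi^TM_0\xi$ does not divide $Q$. Thus the symbol is not a polynomial, and its kernel $Q(-i\partial)\Gamma$ does not vanish identically off the origin. After a linear change of variables, this kernel is harmonic and homogeneous of degree $-5$ or $-3$. Its restriction to the sphere is then a nonzero spherical harmonic of degree $4$ or $2$, which takes negative values. Concentrate $f$ and $g$ near two points at whose difference the kernel is negative, and rescale. $\blacksquare$

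### b) Proof of Theorem 1.2.

For $n\in\mathbb N$ and rational $p$ with $1-2/p>\alpha$, let $\mathcal F_{p,n}$ be the set of pairs with

$$\mathcal A(u,u^{\langle p-1\rangle})\ge-n\,\|u\|_\infty^p\qquad\forall\,u\in V.\tag{4.1}$$

These sets are closed, since $P$ depends continuously on $M\in C^0$. By duality, interpolation and Lemma 2.1., 2), every pair violating the assertion lies in one of them. It suffices to show that $\mathcal F_{p,n}$ has no interior point.

Suppose that $(M_i,M_e)$ is an interior point. We use only perturbations of the form $(M_i+D,M_e-D)$, which leave $P$ unchanged.

• **Step 1.** *A nonzero field at a distance.* Since $\nabla^2\Gamma\not\equiv0$, Lemma 4.1. yields disjoint balls $B',B''\subset\Omega$ and $F\in C_c^\infty(B',\mathbb R^3)$ such that $PF\not\equiv0$ on $B''$. Choose $0\le f\in C_c^\infty(B')$ with $\nabla f^{p-1}=e_1$ on the support of $F$.

The symmetric tensor $D_0=Fe_1^T+e_1F^T-F_1e_1e_1^T$ satisfies $D_0\nabla f^{p-1}=F$. After perturbing by a small multiple of $D_0$ if necessary, we may assume that $\nabla h=PM_i\nabla f^{p-1}$ does not vanish identically on $B''$. Choose $j$ and $\chi\in C_c^\infty(B'')$ with $\int\chi\,\partial_jh>0$.

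• **Step 2.** *Resonant oscillations.* Let $\tilde\chi\in C_c^\infty(B'')$ be equal to $1$ on the support of $\chi$, and put

$$g_k=k^{-2/p}\chi\sin(kx_j),\qquad D_k=\rho\,k^{-\alpha}\,\tilde\chi\cos(kx_j)\,\mathrm{Id}.$$

Since $\|D_k\|_{C^{0,\alpha}}\le C\rho$, we can fix $\rho>0$ such that all pairs $(M_i\pm D_k,M_e\mp D_k)$ belong to $\mathcal F_{p,n}$. Denote their forms by $\mathcal A_k^\pm$, and put $u_k^\pm=f\pm g_k$.

We have $|\nabla g_k|\le Ck^{1-2/p}$ and $|\nabla g_k^{\langle p-1\rangle}|\le Ck^{2/p-1}$. Because the supports of $f$ and $g_k$ are disjoint,

$$\mathcal A_k^\pm\bigl(u_k^\pm,(u_k^\pm)^{\langle p-1\rangle}\bigr)=\pm\mathcal A_k^\pm(g_k,f^{p-1})+O(1)=\mp\langle(M_i\pm D_k)\nabla g_k,\nabla h\rangle+O(1).$$

By the Riemann-Lebesgue lemma, the sum of these two expressions is

$$-2\langle D_k\nabla g_k,\nabla h\rangle+O(1)=-\rho\,k^{1-2/p-\alpha}\Bigl(\int_\Omega\chi\,\partial_jh+o(1)\Bigr)+O(1).$$

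It tends to $-\infty$, while the functions $u_k^\pm$ are uniformly bounded. This contradicts (4.1). $\blacksquare$

### c) Proof of Theorem 1.3.

In the monodomain case, $\mathcal A$ is a local Dirichlet form, so that positivity is preserved and $p^*=\infty$.

All other cases have the form $M_i=\theta M+\gamma E_1$ with $0<\gamma\le1$ and $E_1\notin\mathbb RM$; in Part 1), take $\theta=1/2$ and $\gamma=1$. The lower bounds in Parts 2) and 3) follow from Theorem 1.1. with $\alpha=1$. Indeed, $C_0$ is independent of $\gamma$, we have $\delta\le C\gamma$, and $\mu_1=1-\gamma$ in Part 3).

• **Step 1.** *Large exponents.* Take $f$ and $g$ from Lemma 4.2., normalized by $f\le1/2$, and put $c_0=-\langle PE_1\nabla f,E_1\nabla(g^2)\rangle>0$. By (2.2),

$$\langle e^{-tA}f,g^2\rangle=-t\,\gamma^2c_0+o(t).$$

Thus positivity is not preserved. For $p\ge3$, consider the positive function

$$u_p=(g^2+1/p)^{1/p}-f.$$

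On the support of $g$, we have

$$|\nabla u_p|\le Cp^{-1/2},\qquad\nabla u_p^T\,\nabla u_p^{p-1}\le4|\nabla g|^2/p,$$

and $\nabla u_p^{p-1}=(1-1/p)(g^2+1/p)^{-1/p}\nabla(g^2)$ converges uniformly to $\nabla(g^2)$.

On the support of $f$, we have $\nabla u_p=-\nabla f$ and $|\nabla u_p^{p-1}|\le Ce^{-(p-2)f}|\nabla f|$. Moreover, $|\nabla f|^2\le Cf$, since $f$ is smooth, nonnegative and compactly supported. Altogether,

$$\langle\nabla u_p,\nabla u_p^{p-1}\rangle\le C/p,\qquad\nabla u_p\to-\nabla f,\qquad\nabla u_p^{p-1}\to\nabla(g^2)\quad\text{in }L^2.$$

Now (2.2) gives $\mathcal A(u_p,u_p^{p-1})\le C/p-c_0\gamma^2/2$ for $p\ge p_0$, where $C$ and $p_0$ do not depend on $\gamma$. By Lemma 2.1., $p^*\le C\gamma^{-2}$. This proves Parts 1) and 2), and Part 3) for $\gamma\le1/2$.

• **Step 2.** *Part 3) for $\gamma\ge1/2$.* By Step 1, $p^*\le p_1$ with $p_1$ independent of $\gamma$. Here $P=\Pi/2$, where $\Pi$ is the orthogonal projection onto the gradients. Therefore

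$$2\mathcal A(u,\psi)=(1-\gamma^2)\langle\nabla u,\nabla\psi\rangle+\gamma^2\langle(1-\Pi)J\nabla u,J\nabla\psi\rangle.\tag{4.2}$$

Let $2<p<p^*$, $0\le\chi\in C_c^\infty(\Omega)$, $\chi\not\equiv0$ and $0\le\sigma\le1$. Put

$$\phi=\cos y_1\cos y_2,\qquad U=4+\cos y_1+\cos y_2-\sigma\phi,\qquad u_k(x)=\chi(x)\,U(kx).$$

We have $J\nabla U=\nabla(\cos y_1-\cos y_2)-\sigma J\nabla\phi$ and $J\nabla\phi=\operatorname{curl}(0,0,-\sin y_1\sin y_2)$. Consequently,

$$k^{-1}(1-\Pi)J\nabla u_k=-\sigma\chi\,(J\nabla\phi)(kx)+O(1/k)\quad\text{in }L^2.$$

Insert $u=u_k$ and $\psi=u_k^{p-1}$ into (4.2), divide by $k^2$, and let $k\to\infty$. Denoting mean values over a period by a bar and using $-\Delta\phi=2\phi$, we obtain from (1.7)

$$2\gamma^2\sigma\,\overline{\phi\,U^{p-1}}\le(1-\gamma^2)\,\overline{\nabla U^T\nabla U^{p-1}}\le C(1-\gamma^2).$$

For $\sigma=0$, two integrations by parts give

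$$\overline{\phi\,U^{p-1}}=(p-1)(p-2)\,\overline{\sin^2y_1\,\sin^2y_2\,U^{p-3}}\ge c\,(p-2).$$

The derivative of the left-hand side with respect to $\sigma$ is bounded in terms of $p_1$. Taking for $\sigma$ a small multiple of $p-2$, we get $\gamma^2(p-2)^2\le C(1-\gamma^2)$. Now let $p\to p^*$. $\blacksquare$

## 5. The exponent $p=4$.

### a) Proof of Theorem 1.4.

• **Step 1.** *Representation by differences.* Rescale the axes so that $M=\mathrm{Id}$, and extend all functions by even reflection to a torus $\mathbb T$. Put $d=\theta_l-\theta_t$, $a_l=\theta_l(1-\theta_l)$, $a_t=\theta_t(1-\theta_t)$ and $\xi'=(\xi_2,\xi_3)$. Up to a positive factor, $\mathcal A$ becomes the form on $\mathbb T$ with the symbol

$$a_l\,\xi_1^2+a_t\,|\xi'|^2+d^2\,\xi_1^2\,|\xi'|^2/|\xi|^2.\tag{5.1}$$

This is a quadratic form minus $d^2\xi_1^4/|\xi|^2$.

The function $\xi_1^4/|\xi|^2$ is the Fourier transform of $\partial_1^4(4\pi|h|)^{-1}$. Off the origin, this distribution equals

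$$K(h)=\frac6\pi\,L_4(h_1/|h|)\,|h|^{-5},\qquad L_4(\mu)=\tfrac18(35\mu^4-30\mu^2+3).$$

On the sphere, $L_4$ is orthogonal to all polynomials of degree at most $3$. Hence the principal value of $K$ exists. By homogeneity, it differs from $\partial_1^4(4\pi|h|)^{-1}$ by second derivatives of the Dirac measure.

The truncated symbols $\int_{|h|>\rho}K(h)(1-\cos\xi^Th)\,dh$ are bounded by $C|\xi|^2$, uniformly in $\rho$. Thus $\mathcal A(u,\psi)$ is a local form with constant coefficients plus

$$\frac{d^2}2\lim_{\rho\to0}\int_{\mathbb T}\int_{|h|>\rho}K(h)\bigl(u(x+h)-u(x)\bigr)\bigl(\psi(x+h)-\psi(x)\bigr)\,dh\,dx.$$

Let $v=|u|u$ and $D(s,t)=(s-t)(s^3-t^3)-\frac34(|s|s-|t|t)^2$. For $0\le\sigma\le1$,

$$D(1,\sigma)=\tfrac14(1-\sigma)^4,\qquad D(1,-\sigma)=\tfrac14+\sigma-\tfrac32\sigma^2+\sigma^3+\tfrac14\sigma^4.\tag{5.2}$$

The second expression has the derivative $(1-\sigma)^3+2\sigma^3>0$. In particular, $D\ge0$. The local parts cancel again, and we obtain

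$$\mathcal A(u,u^3)\ge\tfrac34\,\mathcal A(v,v)-d^2R,\qquad R=\frac12\int_{\mathbb T}\int_{\mathbb R^3}K_-(h)\,D\bigl(u(x),u(x+h)\bigr)\,dh\,dx.\tag{5.3}$$

• **Step 2.** *An estimate along lines.* Define $\Theta(1-|\sigma|\sigma)=D(1,\sigma)$ for $|\sigma|\le1$, and $\Theta=1$ on $[2,\infty)$. By (5.2), $\Theta$ is nondecreasing. Integration over $[0,1]$, $[1,2]$ and $[2,\infty)$ gives

$$\Lambda:=\int_0^\infty\frac{\Theta(r)}{r^3}\,dr=\Bigl(\frac38-\frac{\ln2}2\Bigr)+\frac{\pi-3+\ln2}4+\frac18=\frac{\pi-1-\ln2}4.$$

By symmetry, $R$ is at most the integral of $K_-D$ over the set where $|v(x+h)|\le|v(x)|$. On this set, for $v(x)\ne0$,

$$D=v(x)^2\,\Theta\bigl(1-v(x+h)/v(x)\bigr).$$

Fix a unit vector $\omega$. Let $m_\pm$ be the uncentred maximal functions of $(\partial_\omega v)_\pm$ along the lines with direction $\omega$. If $v(x)>0$, then

$$v(x)-v(x\pm r\omega)\le r\,m_\mp(x)\qquad(r>0).$$

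If $v(x)<0$, the same holds for $-v$, with $m_+$ and $m_-$ exchanged. In both cases, the monotonicity of $\Theta$ and a substitution yield

$$\int_{\{r\in\mathbb R\,:\,|v(x+r\omega)|\le|v(x)|\}}\frac{D\bigl(u(x),u(x+r\omega)\bigr)}{|r|^3}\,dr\le\Lambda\,\bigl(m_+(x)^2+m_-(x)^2\bigr).$$

Theorem 1.7. carries over to the torus with the same constant: restrict the supremum to intervals of bounded length, apply the theorem on long segments, and average over $\mathbb T$. Therefore

$$\int_{\mathbb T}(m_+^2+m_-^2)\le(1+\sqrt2)^2\int_{\mathbb T}(\partial_\omega v)^2.$$

• **Step 3.** *Integration over the directions.* Every line is counted twice, and the mixed derivatives drop out by symmetry. With norms taken over $\mathbb T$ and $\nabla'=(\partial_2,\partial_3)$, we arrive at

$$R\le12\,\Lambda\,(1+\sqrt2)^2\bigl(c_l\|\partial_1v\|_2^2+c_t\|\nabla'v\|_2^2\bigr),$$

$$c_l=\int_0^1\mu^2(L_4)_-\,d\mu,\qquad c_t=\frac12\int_0^1(1-\mu^2)(L_4)_-\,d\mu.$$

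In $[0,1]$, the polynomial $L_4$ is negative between its zeros, given by $\mu^2=(15\mp2\sqrt{30})/35$. Primitives of $8L_4$ and $8\mu^2L_4$ are $7\mu^5-10\mu^3+3\mu$ and $5\mu^7-6\mu^5+\mu^3$. This gives $c_l<0.058$ and $c_t<0.043$, while $12\Lambda(1+\sqrt2)^2<25.4$. By (1.12) and (5.1),

$$d^2R\le0.74\,\bigl(a_l\|\partial_1v\|_2^2+a_t\|\nabla'v\|_2^2\bigr)\le0.74\,\mathcal A(v,v).$$

Now (5.3) yields $\mathcal A(u,u^3)\ge\mathcal A(v,v)/100$. The assertions follow from (2.1), Lemma 2.1., duality and interpolation. $\blacksquare$

### b) Proof of Theorem 1.5.

With $0<a<1$ and $b,\kappa,\varepsilon>0$, the ionic models are as follows.

| Model | $I_{ion}(\varphi,W)$ | $G(\varphi,W)$ |
|---|---|---|
| FitzHugh-Nagumo ($b=1$) | $b\varphi(\varphi-a)(\varphi-1)+W$ | $\varepsilon W-\varepsilon\kappa\varphi$ |
| Rogers-McCulloch | $b\varphi(\varphi-a)(\varphi-1)+\varphi W$ | $\varepsilon W-\varepsilon\kappa\varphi$ |
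| linearized Aliev-Panfilov | $b\varphi(\varphi-a)(\varphi-1)+\varphi W$ | $\varepsilon W-\varepsilon\kappa((a+1)\varphi-\varphi^2)$ |

Write $\Phi=\Phi_{tr}$. A weak solution is a pair $\Phi\in C^0(L^2)\cap L^2(W^{1,2})\cap L^4(\Omega_T)$, $W\in C^0(L^2)$ which has the given initial values and solves (1.3) together with

$$\partial_t\Phi+A\Phi+I_{ion}(\Phi,W)=S,\qquad\langle S,\psi\rangle=\langle I_i,\psi\rangle-\langle M_i\nabla\psi_e,\nabla\psi\rangle.\tag{5.4}$$

Here $\psi_e$ solves the conormal problem for $M$ with right-hand side $I_i+I_e$. For $W_0\in L^4(\Omega)$, there is exactly one weak solution ([Kunisch/Wagner 15], Theorem 1.4. and Subsect. 2.e)).

Under either hypothesis, (1.13) holds. Moreover, $\|\nabla\psi_e\|_4\le C\|I_i+I_e\|_2$, by Theorem 1.6., 1) or, in the box, by reflection. Put $Y=W^{1,4/3}(\Omega)\subset L^2(\Omega)$. Then

$$\|S\|_{Y^*}\le C\,(\|I_i\|_2+\|I_e\|_2).$$

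• **Step 1.** *Regular data.* Replace first $\Phi_0$ by an element of $W^{1,2}(\Omega)$ and $S$ by an element of $L^2(\Omega_T)$. The map $(I_{ion},G)\colon W^{1,2}\times L^3\to L^2\times L^3$ is Lipschitz continuous on bounded sets. Hence Banach's fixed point theorem gives a local solution with $\Phi\in W^{1,2}(L^2)\cap L^2(D(A))$ and $W\in C^1(L^3)$.

Since $D(A)\subset V$, we may test (5.4) with $\Phi^3$ and (1.3) with $|W|W$. For all three models, Young's inequality gives

$$I_{ion}(\Phi,W)\,\Phi^3+G(\Phi,W)\,|W|W\ge\tfrac b2\,\Phi^6-C\,(1+|W|^3).$$

With $v=|\Phi|\Phi$, we have $\|\Phi^3\|_Y\le C\|\Phi\|_4\|v\|_{W^{1,2}}$. Using (1.13), we find for $\mathcal E=1+\frac14\|\Phi\|_4^4+\frac13\|W\|_3^3$ that

$$\mathcal E'+c\,\|v\|_{W^{1,2}}^2+\tfrac b2\,\|\Phi\|_6^6\le C\,\mathcal E+C\,\|S\|_{Y^*}^2\,\mathcal E^{1/2}.\tag{5.5}$$

Apply Gronwall's inequality to $\mathcal E^{1/2}$, and then integrate (5.5). Since $\|\Phi\|_{12}^4=\|v\|_6^2$, both $\sup\mathcal E$ and the left-hand side of (1.14) are bounded by $C(\mathcal E(0)+\|S\|_{L^2(Y^*)}^4)$.

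In particular, $I_{ion}$ is bounded in $L^2$ with respect to space and time. By the linear theory, $\|\Phi(t)\|_{W^{1,2}}$ stays bounded, and the solution exists on $[0,T]$.

• **Step 2.** *Passage to the limit.* Approximate $\Phi_0$ in $L^4(\Omega)$ and $S$ in $L^2(Y^*)$ by regular data. The corresponding solutions $\Phi^n$ obey the bounds from Step 1 uniformly. By (5.4), they are also bounded in $L^2(W^{1,2})\cap W^{1,2}((W^{1,2})^*)$.

By the Aubin-Lions lemma, a subsequence converges in $L^2(\Omega_T)$, hence in $L^q(\Omega_T)$ for all $q<6$. The gating equation is linear in $W$, so that $W^n$ converges in $C^0(L^2)$. The limit is a weak solution and satisfies (1.14) by lower semicontinuity. Uniqueness completes the proof. $\blacksquare$

### c) Remarks.

**Remark 5.1.** By the proof of Theorem 1.2., $\mathcal A(u,u^3)$ is unbounded below on $\{u\in V:\|u\|_\infty\le1\}$ for generic $C^{0,\alpha}$ tensors with $\alpha<1/2$. For such tensors, the ionic term cannot compensate for the failure of (1.13). This rules out the above use of $\Phi_{tr}^3$. We do not claim that the regularity stated in (1.14) is then lost.

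**Remark 5.2.** For smooth tensors, Theorem 1.3. determines $p^*$ only up to constants. Its exact value remains open, even for constant tensors in a box. So does the validity of Theorem 1.1. on general Lipschitz domains.
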